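\documentclass[12pt,oneside]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}[proposition]{Definition}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\hat{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\GG}{\mathbb{G}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}
\title{A Short Derivation of the HJB Equation for Recursive Utility
Maximization Driven by G-Brownian Motion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}:
We give a short proof of a theorem of Zheng, Bi and Zhang on maximizing the
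solution of a controlled backward SDE driven by a non-degenerate G-Brownian
motion. For a compact control set and coefficients that are continuous in time
and Lipschitz in the other variables, the value function is deterministic,
satisfies the dynamic programming principle, and solves the HJB equation in the
viscosity sense. We paste controls along a slowly moving grid, which keeps them
admissible without any theorem on quasi-continuous indicator functions. Both
halves of the dynamic programming principle and both viscosity inequalities then
follow from one classical It\^o estimate, applied each time under a single
probability measure.

\noindent\textbf{Keywords}: G-expectation, Backward SDEs, Dynamic programming,
Viscosity solutions.

\section{Introduction}

The theory of nonlinear backward stochastic differential equations (BSDEs) began
with Pardoux and Peng \cite{PP}. Peng \cite{P92,P97} used such equations as cost
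functionals, and derived the dynamic programming principle (DPP) and the
Hamilton--Jacobi--Bellman (HJB) equation for the resulting control problems.

Volatility uncertainty is modelled by Peng's G-expectation \cite{P19}, which is a
supremum of linear expectations over a non-dominated family of measures
\cite{DHP}. Hu, Ji, Peng and Song \cite{HJPS1,HJPS2} solved BSDEs in this
setting. Zheng, Bi and Zhang \cite{ZBZ} then considered the maximization of the
solution of a controlled G-BSDE. Their main theorem \cite[Theorem 4.3]{ZBZ},
reached through a DPP \cite[Theorem 3.6]{ZBZ}, says that the value function is a
viscosity solution of a fully nonlinear HJB equation. Hu, Ji and Yang \cite{HJY}
obtained these results at about the same time.

Two steps make the known proofs long. The first is the pasting of controls. The
indicator of an event need not belong to $L_G^2$, so a process
$\sum_i1_{A_i}v^i$ need not be admissible. In \cite{HJY} this is handled with a
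larger class of controls, a pasting of measures and the representation formula of
\cite{STZ}. Hu and Ji \cite{HJ} treat the minimization problem, by techniques that
also apply to maximization. They use a theorem of Hu, Wang and Zheng \cite{HWZ}
on quasi-continuous indicators, a density lemma for the controls built from such
indicators, and an ``implied partition''. The simplest proof of the DPP that we
know, by Hu, Ji and Li \cite{HJL}, removes the implied partition and keeps the
other two ingredients. The second long step leads from the DPP to the equation. In
\cite{ZBZ,HJ} it follows \cite{P97} and passes through two auxiliary G-BSDEs and an
ordinary differential equation. For classical Brownian motion, Xiao, Fan and Tian
\cite{XFT} shorten it by means of a representation theorem for generators.

In this paper we prove both theorems of \cite{ZBZ} without these tools. We keep the
assumptions made there (non-degenerate $G$, a compact control set, and Lipschitz
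coefficients that are continuous in time), except that boundedness of the cost
coefficients is not needed. From the theory of G-BSDEs we take only existence,
uniqueness and the basic stability estimate. The comparison theorem for G-BSDEs is
not used.

The main device is to let the partition move. We attach a nearly optimal control
to each cell of a grid in the state space, and translate the grid at speed $1/k$. A
small change of the initial state now changes only the switching times, and only a
little, so the pasted control is admissible. As $k\to\infty$ its cost becomes
nearly optimal pointwise. Pointwise convergence is too weak for the G-expectation,
but in a maximization problem each inequality can be checked under one well chosen
probability measure, where dominated convergence is available. The estimate that
does this also compares the value function directly with a test function, and so
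gives the HJB equation. We do not treat the minimization problem or the uniqueness
of viscosity solutions.

Several ingredients are borrowed. Individual measures are used for this problem in
\cite{HJY}, and a measure under which a decreasing G-martingale vanishes is used in
\cite[Lemma 30]{HJ}. Freezing the past of a control is a classical idea; see
\cite{CTT}. That switching at a quasi-continuous time preserves $M_G^2$ is known
from Liu \cite[Proposition 4.11]{Liu}; we prove the easy case we need. Applying
It\^o's formula to a squared positive part is a standard way to compare BSDEs, used
for G-BSDEs in \cite{Tang}, for example. Backward semigroups, and the idea of
reading a test function as the solution of a BSDE, go back to \cite{P92,P97}.

Section 2 collects the facts we quote. Section 3 shows that the value function is
deterministic and proves the DPP. Section 4 derives the HJB equation. Numbered
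results of other papers are cited from their arXiv versions.

\section{Preliminaries}

This section fixes notation and states the background results, for which we refer
to \cite{P19,DHP,HJPS1}. Repeated indices $i,j$ are summed from $1$ to $d$.

\subsection{G-expectation and Its Representation}

Let $B$ be the canonical process on $\Omega=C_0([0,T];\R^d)$, and let
\[
G(A)=\tfrac12\max_{\gamma\in\Gamma}\tr(\gamma A),
\]
where $\Gamma$ is a compact convex set of symmetric $d\times d$ matrices. As in
\cite{ZBZ}, we assume throughout that $G$ is non-degenerate: there is
$\underline\sigma>0$ with $\gamma\ge\underline\sigma^2I$ for all $\gamma\in\Gamma$.

Let $\E$ be the G-expectation, and $L_{ip}(\Omega_t)$ the space of bounded
Lipschitz functions of finitely many $B_r$, $r\le t$. Its completion under
$\E[|\cdot|^p]^{1/p}$ is $L_G^p(\Omega_t)$. A \emph{simple process} is a finite sum
$\sum_k\xi_k1_{[t_k,t_{k+1})}$ with $\xi_k\in L_{ip}(\Omega_{t_k})$. The completion
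of the simple processes on $[t,s]$ under $\E[\int_t^s|\cdot|^pdr]^{1/p}$ is
$M_G^p(t,s)$. We use the same symbols for vector-valued versions of these spaces.

\begin{theorem}[\cite{DHP}]\label{thm:rep}
Let $\PP$ be the weak closure of the set of laws of
$\int_0^\cdot\gamma_r^{1/2}dW_r$, where $W$ is a standard Brownian motion and
$(\gamma_r)$ is progressively measurable with values in $\Gamma$. Then $\PP$ is
weakly compact, and $\E[\xi]=\sup_{P\in\PP}E_P[\xi]$ for $\xi\in L_G^1(\Omega_T)$.
\end{theorem}

A property holds \emph{quasi-surely} (q.s.) if it holds almost surely under every
$P\in\PP$. Under each such $P$, the process $B$ is a martingale and
$\langle AB_r,B_r\rangle-2G(A)r$ is a supermartingale for every symmetric $A$, since
these properties pass to the weak limits above. Hence
\[
d\langle B^i,B^j\rangle_r=\gamma^{ij}_r\,dr\quad\text{with }\gamma_r\in\Gamma .
\]
The G-stochastic integrals agree $P$-a.s.\ with the classical ones. For
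$\gamma\in\Gamma$ we write $P_\gamma\in\PP$ for the law of $\gamma^{1/2}W$.

Fix $t$. Any $\xi\in L_{ip}(\Omega_T)$ is a function of finitely many values $B_r$,
$r\le t$, and increments $B_r-B_t$, $r>t$. Let $\xi^\omega$ be the random variable
obtained by replacing the former with the constants $\omega_r$. The conditional
G-expectation is defined by $\E_t[\xi](\omega)=\E[\xi^\omega]$ and extended to
$L_G^1(\Omega_T)$ by continuity. It is monotone and sublinear, it fixes
$L_G^1(\Omega_t)$, and $\E[\E_t[\xi]]=\E[\xi]$. It is unchanged when
$\int_t^T\eta_r\,dB_r$, $\eta\in M_G^2(t,T)$, is added to $\xi$.

For $\eta\in M_G^2(t,T)$ put
\[
\|\eta\|=\E\Big[\int_t^T|\eta_r|^2dr\Big]^{1/2},\qquad
\|\eta\|_t=\E_t\Big[\int_t^T|\eta_r|^2dr\Big]^{1/2}.
\]
The definition of $\E_t$ gives
\begin{equation}\label{eq:freeze}
\|\eta\|_t(\omega)=\|\eta^\omega\|\quad\text{for simple }\eta .
\end{equation}
By density, $\|\cdot\|_t$ satisfies the triangle inequality q.s. Since
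$E_P[\|\eta\|_t]\le\|\eta\|$ for all $P\in\PP$,
\begin{equation}\label{eq:fast}
\sum_k\|\eta^k-\eta\|<\infty\quad\text{implies}\quad
\|\eta^k-\eta\|_t\to0\ \text{ q.s.}
\end{equation}

\subsection{Forward and Backward Equations Driven by G-Brownian Motion}

Call a random coefficient $\phi(r,\omega,y)$ \emph{standard} on $[t,s]$ if it is
Lipschitz in $y$, uniformly in $(r,\omega)$, and $\phi(\cdot,\cdot,y)\in M_G^p(t,s)$
for all $y$ and all $p\ge2$.

\begin{theorem}[{\cite[Chapter 5]{P19}}]\label{thm:sde}
If $b,h_{ij},\sigma_j$ are standard on $[t,T]$ and $\xi\in L_G^p(\Omega_t)$ for all
$p\ge2$, then
\[
dX_r=b(r,X_r)dr+h_{ij}(r,X_r)d\langle B^i,B^j\rangle_r+\sigma_j(r,X_r)dB_r^j,
\qquad X_t=\xi,
\]
has a unique solution in $M_G^2(t,T)$. For all $p\ge2$ we have $X\in M_G^p(t,T)$ and
$X_r\in L_G^p(\Omega_r)$.
\end{theorem}

Below, $S_G^2(t,s)$ is the completion under $\E[\sup_r|\cdot|^2]^{1/2}$ of the
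processes $\phi(r,B_{t_1\wedge r},\dots,B_{t_k\wedge r})$ with $\phi$ bounded and
Lipschitz. Its elements are adapted and q.s.\ continuous.

\begin{theorem}[{\cite{HJPS1}; see \cite[Theorem 2.13, Proposition 2.15]{HJPS2}}]
\label{thm:bsde}
If $f$ and $g_{ij}=g_{ji}$ are standard on $[t,s]$ and $\eta\in L_G^p(\Omega_s)$ for
all $p\ge2$, then
\[
dY_r=-f(r,Y_r,Z_r)dr-g_{ij}(r,Y_r,Z_r)d\langle B^i,B^j\rangle_r+Z_rdB_r+dK_r,
\qquad Y_s=\eta,
\]
has a unique solution such that $Y\in S_G^2(t,s)$, $Z\in M_G^2(t,s)$, and $K$ is a
nonincreasing G-martingale with $K_t=0$ and $K_s\in L_G^2(\Omega_s)$. If
$(Y',Z',K')$ is the solution for other such data $(\eta',f',g')$, then
\begin{equation}\label{eq:stab}
|Y_t-Y_t'|^2\le C\,\E_t\Big[|\eta-\eta'|^2+\int_t^s\Delta_r^2\,dr\Big],
\end{equation}
where $\Delta_r=(|f-f'|+\sum_{i,j}|g_{ij}-g'_{ij}|)(r,Y'_r,Z'_r)$, and $C$ depends
only on $T$, $G$ and the Lipschitz constants.
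\end{theorem}

For any such solution,
\begin{equation}\label{eq:K}
\text{there is }P\in\PP\text{ such that }K\equiv0\text{ on }[t,s],\ P\text{-a.s.}
\end{equation}
Indeed, approximating $K_s$ from $L_{ip}(\Omega_s)$ shows that $P\mapsto E_P[K_s]$ is
a uniform limit of continuous functions on the compact set $\PP$. It therefore
attains its supremum $\E[K_s]=0$, and $K_s\le K_r\le0$ gives \eqref{eq:K}.

\section{The DPP for the Control Problem under G-Expectation}

Let $V\subset\R^m$ be nonempty and compact. We are given deterministic functions
\begin{gather*}
b,h_{ij},\sigma_j:[0,T]\times\R^n\times V\to\R^n,\qquad\Phi:\R^n\to\R,\\
f,g_{ij}:[0,T]\times\R^n\times\R\times\R^d\times V\to\R .
\end{gather*}
For the rest of the paper we assume the following, which is (H3)--(H4) of
\cite{ZBZ}.
\begin{itemize}
\item[(H)] $h_{ij}=h_{ji}$ and $g_{ij}=g_{ji}$. All these functions are continuous in
time, and Lipschitz in the remaining variables uniformly in time.
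\end{itemize}
The letter $C$ denotes constants that depend only on these data, $G$ and $T$.

The set $\U_t$ of admissible controls consists of the $V$-valued elements of
$M_G^2(t,T)$. Being bounded, they lie in every $M_G^p(t,T)$, so this is the class
used in \cite{ZBZ}. Let $M^t\subset M_G^2(t,T)$ be the closure of the $\R^m$-valued
simple processes that depend only on the increments $B_r-B_t$, $r\ge t$. Put
$\U_t^0=\U_t\cap M^t$ and $\mathcal X_t=\bigcap_{p\ge2}L_G^p(\Omega_t;\R^n)$.

For $\xi\in\mathcal X_t$ and $v\in\U_t$, the state $X=X^{t,\xi;v}$ solves
\begin{equation}\label{eq:X}
dX_r=b(r,X_r,v_r)dr+h_{ij}(r,X_r,v_r)d\langle B^i,B^j\rangle_r
+\sigma_j(r,X_r,v_r)dB_r^j,\quad X_t=\xi .
\end{equation}
The backward semigroup is $\GG_{t,s}^{t,\xi;v}[\eta]=Y_t$, where $(Y,Z,K)$ solves, on
$[t,s]$,
\begin{equation}\label{eq:Y}
\begin{split}
dY_r={}&-f(r,X_r,Y_r,Z_r,v_r)dr
-g_{ij}(r,X_r,Y_r,Z_r,v_r)d\langle B^i,B^j\rangle_r\\
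&+Z_rdB_r+dK_r,\qquad Y_s=\eta .
\end{split}
\end{equation}
When $s=T$ and $\eta=\Phi(X_T)$, we denote the solution by
$(Y^{t,\xi;v},Z^{t,\xi;v},K^{t,\xi;v})$. The cost functional is
$J(t,\xi;v)=Y_t^{t,\xi;v}$.

Uniqueness in Theorems \ref{thm:sde} and \ref{thm:bsde} has two consequences. First,
\begin{equation}\label{eq:flow}
Y_s^{t,\xi;v}=J(s,X_s^{t,\xi;v};v|_{[s,T]}),\qquad t\le s\le T .
\end{equation}
Second, if $x\in\R^n$, $v\in\U_t^0$ and $\phi$ is Lipschitz, then
$\GG_{t,s}^{t,x;v}[\phi(X_s^{t,x;v})]$ is a constant, because both equations can be
solved in the spaces generated by the G-Brownian motion $B_{t+\cdot}-B_t$.

The \emph{value function} is $\esssup_{v\in\U_t}J(t,x;v)$. As the costs are defined
only q.s., this means their least q.s.\ upper bound, as in \cite{HJY}. We shall see
in Proposition \ref{prop:det} that it exists and equals the number
\begin{equation}\label{eq:u}
u(t,x):=\sup_{v\in\U_t^0}J(t,x;v).
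\end{equation}
We start with the routine estimates.

\begin{proposition}\label{prop:est}
For $x,x'\in\R^n$, $\xi,\xi'\in\mathcal X_t$, $v,v'\in\U_t$, $r\in[t,T]$ and $p\ge2$,
\begin{gather}
\E[|X_r^{t,x;v}-x|^p]\le C_p(1+|x|^p)(r-t)^{p/2},\label{eq:mom}\\
|J(t,\xi;v)-J(t,\xi';v')|\le C(|\xi-\xi'|+\|v-v'\|_t)\quad\text{q.s.},
\label{eq:lip}\\
|u(t,x)|\le C(1+|x|),\qquad|u(t,x)-u(t,x')|\le C|x-x'|.\label{eq:ulip}
\end{gather}
\end{proposition}

\begin{proof}
Under each $P\in\PP$, \eqref{eq:X} is a classical SDE whose coefficients grow
linearly, uniformly in $P$ and $v$. The Burkholder--Davis--Gundy and Gronwall
inequalities give \eqref{eq:mom}.

Let $\bar X=X^{t,\xi;v}-X^{t,\xi';v'}$. For a large constant $\lambda$, It\^o's formula
gives
\[
e^{-\lambda T}|\bar X_T|^2+\int_t^Te^{-\lambda r}|\bar X_r|^2dr
\le|\xi-\xi'|^2+C\int_t^T|v_r-v'_r|^2dr+\int_t^T\eta_r\,dB_r
\]
with some $\eta\in M_G^2(t,T)$. Apply $\E_t$ and insert the result in \eqref{eq:stab},
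where $\Delta_r\le C(|\bar X_r|+|v_r-v_r'|)$. This proves \eqref{eq:lip}. Comparing
with the zero solution of the equation with zero data, we get
$|J(t,x;v)|\le C(1+|x|)$ from \eqref{eq:stab} and \eqref{eq:mom}. Taking suprema over
$\U_t^0$ yields \eqref{eq:ulip}.
\end{proof}

\begin{proposition}\label{prop:det}
For all $\xi\in\mathcal X_t$ and $v\in\U_t$ we have $J(t,\xi;v)\le u(t,\xi)$ q.s.
Consequently the value function exists and equals the deterministic function $u$.
\end{proposition}

\begin{proof}
We freeze the past of $v$. Choose simple $\eta^k$ with $\sum_k\|\eta^k-v\|<\infty$. The
processes $\dist(\eta^k,V)$ are simple too, so \eqref{eq:freeze} gives, for quasi-every
$\omega$,
\begin{align*}
\|(\eta^k)^\omega-(\eta^l)^\omega\|
&\le\|\eta^k-v\|_t(\omega)+\|\eta^l-v\|_t(\omega),\\
\|\dist((\eta^k)^\omega,V)\|&\le\|\eta^k-v\|_t(\omega).
\end{align*}
By \eqref{eq:fast}, for quasi-every $\omega$ the sequence $(\eta^k)^\omega$ converges in
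$M^t$ to some $v^\omega\in\U_t^0$. Given $w\in\U_t^0$, choose simple $w^k$ depending only
on increments after $t$, with $\sum_k\|w^k-w\|<\infty$. Applying \eqref{eq:freeze} to
$\eta^k-w^k$ and letting $k\to\infty$, we obtain
\[
\|v-w\|_t(\omega)=\|v^\omega-w\|\quad\text{for quasi-every }\omega .
\]

Each $(\eta^k)^\omega$ is a Lipschitz function of finitely many values of $\omega$. The
set of all the limits $v^\omega$ is therefore separable; let $\mathcal D$ be a countable
dense subset of it. By \eqref{eq:lip} and \eqref{eq:u}, for quasi-every $\omega$,
\[
J(t,\xi;v)(\omega)\le u(t,y)+C\big(|\xi(\omega)-y|+\|v^\omega-w\|\big)
\quad\text{for all }(y,w)\in\mathbb Q^n\times\mathcal D .
\]
Letting $(y,w)\to(\xi(\omega),v^\omega)$ proves the inequality. In particular $u(t,x)$ is
a q.s.\ upper bound of the costs $J(t,x;v)$, $v\in\U_t$. A maximizing sequence in
\eqref{eq:u} shows that it is the least one.
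\end{proof}

Under any single measure, this bound is approached by admissible controls. Here we
use the moving grid.

\begin{lemma}\label{lem:grid}
For $s<T$, $\xi\in\mathcal X_s$ and $P\in\PP$,
\[
\inf_{w\in\U_s}E_P\big[|u(s,\xi)-J(s,\xi;w)|^2\big]=0 .
\]
\end{lemma}

\begin{proof}
Fix $\varepsilon\in(0,1)$. For $y\in\R^n$, let $[y]\in\varepsilon\mathbb Z^n$ be obtained
by rounding each coordinate down. For each $q\in\varepsilon\mathbb Z^n$ choose
$v^q\in\U_s^0$ with $J(s,q;v^q)\ge u(s,q)-\varepsilon$. With $\mathbf e=(1,\dots,1)$ and
$k\ge1$, define
\[
w_r^k=\sum_q\chi_r^{k,q}\,v_r^q,\qquad
\chi_r^{k,q}=1_{\{[\xi+r\mathbf e/k]=q\}},\qquad r\in[s,T].
\]

We first check that $w^k\in\U_s$. For a scalar $\zeta\in L_G^2(\Omega_s)$, the process
$r\mapsto1_{\{\zeta+r\ge0\}}$ belongs to $M_G^2(s,T)$. To see this, let
$\phi:\R\to[0,1]$ be Lipschitz and equal to $1_{[0,\infty)}$ outside $[-\delta,0]$. Then
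$\phi(\zeta+\cdot)\in M_G^2(s,T)$, and
\[
\int_s^T|\phi(\zeta+r)-1_{\{\zeta+r\ge0\}}|^2dr\le\delta
\quad\text{for every }\omega .
\]
Each $\chi^{k,q}$ is a product of $n$ differences of such processes, and the bounded
elements of $M_G^2(s,T)$ form an algebra. So every term of the series for $w^k$ is in
$M_G^2(s,T)$. The series converges in that space, because the sum over $|q|>N$ is
bounded by $C(1+|\xi|)/N$. Clearly $w^k$ takes values in $V$.

Now let $\theta_q^k=\int_s^T(1-\chi_r^{k,q})dr$. This is a bounded Lipschitz function of
$\xi$, since $\int_\R|1_{\{c+r\ge0\}}-1_{\{c'+r\ge0\}}|dr=|c-c'|$. Hence
$\theta_q^k\in L_G^1(\Omega_s)$, and
$\|w^k-v^q\|_s^2\le C\E_s[\theta_q^k]=C\theta_q^k$. Propositions \ref{prop:est} and
\ref{prop:det} show that q.s., for all $k$ and $q$,
\[
0\le u(s,\xi)-J(s,\xi;w^k)\le\varepsilon+C|\xi-q|+C(\theta_q^k)^{1/2}.
\]
At each $\omega$ take $q=[\xi(\omega)]$. Then $|\xi(\omega)-q|\le\varepsilon\sqrt n$ and
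$\theta_q^k(\omega)\le T$. Moreover $\theta_q^k(\omega)=0$ for large $k$, because
rounding down is constant just to the right of every real number. By dominated
convergence,
$\limsup_kE_P[|u(s,\xi)-J(s,\xi;w^k)|^2]\le C\varepsilon^2$.
\end{proof}

We next state the one comparison estimate that we need. Fix $t<s$, $x\in\R^n$,
$v\in\U_t$ and $P\in\PP$, and write $X=X^{t,x;v}$. By a \emph{pair} we mean
progressively measurable processes $(Y,Z)$ on $[t,s]$, with values in $\R\times\R^d$,
such that $Y$ is continuous and $E_P[\sup_r|Y_r|^2+\int_t^s|Z_r|^2dr]<\infty$. Its
\emph{residual} $R$ is defined by $R_t=0$ and
\[
dR_r=dY_r+(f+\gamma_r^{ij}g_{ij})(r,X_r,Y_r,Z_r,v_r)\,dr-Z_rdB_r .
\]
Thus the residual of a solution of \eqref{eq:Y} is $K$.

\begin{lemma}\label{lem:comp}
Let $(Y,Z)$ and $(Y',Z')$ be pairs with residuals $R$ and $R'$. Let $\ell\ge0$ be
progressively measurable with $E_P\int_t^s\ell_r^2dr<\infty$. If
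$R-R'+\int_t^\cdot\ell_rdr$ is $P$-a.s.\ nondecreasing, then
\[
E_P\big[((Y_t-Y_t')^+)^2\big]\le
C\,E_P\Big[((Y_s-Y_s')^+)^2+\int_t^s\ell_r^2\,dr\Big].
\]
\end{lemma}

\begin{proof}
Put $\bar Y=Y-Y'$ and $\bar Z=Z-Z'$. Then $\bar Y$ is a continuous semimartingale under
$P$, and $d\bar Y_r\ge-(C|\bar Y_r|+C|\bar Z_r|+\ell_r)dr+\bar Z_rdB_r$. It\^o's formula
applies to $y\mapsto(y^+)^2$, whose derivative is Lipschitz. Together with Young's
inequality it gives
\begin{align*}
d(\bar Y_r^+)^2
&\ge1_{\{\bar Y_r>0\}}\big(\underline\sigma^2|\bar Z_r|^2
-2\bar Y_r(C\bar Y_r+C|\bar Z_r|+\ell_r)\big)dr+2\bar Y_r^+\bar Z_rdB_r\\
&\ge-\big(C(\bar Y_r^+)^2+\ell_r^2\big)dr+2\bar Y_r^+\bar Z_rdB_r .
\end{align*}
The stochastic integral is a martingale, since
$E_P[\sup_r|\bar Y_r|(\int_t^s|\bar Z_r|^2dr)^{1/2}]<\infty$. Integrate over $[r,s]$, take
expectations and apply Gronwall's inequality.
\end{proof}

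\begin{theorem}\label{thm:dpp}
Under {\rm(H)}, for $0\le t\le s\le T$ and $x\in\R^n$,
\[
u(t,x)=\sup_{v\in\U_t^0}\GG_{t,s}^{t,x;v}[u(s,X_s^{t,x;v})]
=\esssup_{v\in\U_t}\GG_{t,s}^{t,x;v}[u(s,X_s^{t,x;v})].
\]
\end{theorem}

\begin{proof}
We may assume $t<s<T$. The second equality is Proposition \ref{prop:det} for the
problem with horizon $s$ and Lipschitz terminal function $u(s,\cdot)$. For the first,
let $v\in\U_t^0$ and $X=X^{t,x;v}$, and let $(Y^v,Z^v,K^v)$ solve \eqref{eq:Y} with
$\eta=u(s,X_s)$. Recall that $Y_t^v$ is a constant. It suffices to prove
\[
J(t,x;v)\le Y_t^v\le u(t,x).
\]

By \eqref{eq:K}, choose $P$ under which $K^{t,x;v}$ vanishes. Then $K^{t,x;v}-K^v$ is
nondecreasing. Also $Y_s^{t,x;v}\le u(s,X_s)=Y_s^v$, by \eqref{eq:flow} and Proposition
\ref{prop:det}. Lemma \ref{lem:comp} with $\ell=0$ gives $J(t,x;v)\le Y_t^v$.

Now choose instead $P$ under which $K^v$ vanishes. For $w\in\U_s$ let
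$\bar v=v1_{[t,s)}+w1_{[s,T]}\in\U_t$. Then $K^v-K^{t,x;\bar v}$ is nondecreasing on
$[t,s]$, and $Y_t^{t,x;\bar v}\le u(t,x)$ by Proposition \ref{prop:det}. Lemma
\ref{lem:comp} and \eqref{eq:flow} give
\[
((Y_t^v-u(t,x))^+)^2\le C\,E_P\big[|u(s,X_s)-J(s,X_s;w)|^2\big].
\]
The measure $P$ does not depend on $w$, so the infimum of the right side over $w$ is
zero by Lemma \ref{lem:grid}.
\end{proof}

\begin{proposition}\label{prop:time}
For $0\le t\le s\le T$ we have $|u(t,x)-u(s,x)|\le C(1+|x|)\sqrt{s-t}$.
\end{proposition}

\begin{proof}
The constant triple $(u(s,x),0,0)$ solves the G-BSDE with zero coefficients. Compare it
with $(Y^v,Z^v,K^v)$ from the preceding proof. By \eqref{eq:stab}, \eqref{eq:ulip} and
\eqref{eq:mom},
\[
|Y_t^v-u(s,x)|^2\le C\,\E\Big[|X_s-x|^2+\int_t^s(1+|x|+|X_r|)^2dr\Big]
\le C(1+|x|)^2(s-t).
\]
Since $\sup_{v\in\U_t^0}Y_t^v=u(t,x)$, the claim follows.
\end{proof}

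\section{The Value Function as a Viscosity Solution of the HJB Equation}

Let $\sigma$ be the $n\times d$ matrix with columns $\sigma_j$. The HJB equation is
\begin{equation}\label{eq:hjb}
\begin{cases}
\partial_tu+F(D_x^2u,D_xu,u,x,t)=0,&(t,x)\in[0,T)\times\R^n,\\
u(T,x)=\Phi(x),
\end{cases}
\end{equation}
where, with $b,h_{ij},\sigma$ evaluated at $(t,x,a)$,
\begin{align*}
F(A,p,y,x,t)&=\sup_{a\in V}\big\{G(H(A,p,y,x,t,a))+\langle b,p\rangle
+f(t,x,y,\sigma^\top p,a)\big\},\\
H_{ij}(A,p,y,x,t,a)&=\langle A\sigma_i,\sigma_j\rangle+2\langle p,h_{ij}\rangle
+2g_{ij}(t,x,y,\sigma^\top p,a).
\end{align*}

\begin{definition}\label{def:visc}
A continuous function $u$ on $[0,T]\times\R^n$ with $u(T,\cdot)=\Phi$ is a viscosity
solution of \eqref{eq:hjb} if the following holds. Whenever
$\varphi\in C^{1,2}([0,T]\times\R^n)$ and $u-\varphi$ has a local maximum (respectively,
minimum) equal to $0$ at $(t,x)\in[0,T)\times\R^n$, we have
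\[
\partial_t\varphi+F(D_x^2\varphi,D_x\varphi,\varphi,x,t)\ge0
\quad(\text{respectively, }\le0)\quad\text{at }(t,x).
\]
\end{definition}

These test functions include the smoother, globally touching ones of \cite{ZBZ}.

\begin{theorem}\label{thm:main}
Let $G$ be non-degenerate, let $V$ be compact, and assume {\rm(H)}. Then the value
function $u(t,x)=\esssup_{v\in\U_t}J(t,x;v)$ is a viscosity solution of \eqref{eq:hjb}.
\end{theorem}

To prepare for the proof, we compute the residual of a smooth function. For
$(a,\gamma)\in V\times\Gamma$ and $\psi\in C^{1,2}$, set
\begin{align*}
\LL^{a,\gamma}\psi(t,x)={}&\partial_t\psi+\langle b,D_x\psi\rangle
+f(t,x,\psi,\sigma^\top D_x\psi,a)\\
&+\tfrac12\tr\big(\gamma H(D_x^2\psi,D_x\psi,\psi,x,t,a)\big).
\end{align*}
This is jointly continuous in $(a,\gamma,t,x)$, and
\begin{equation}\label{eq:max}
\partial_t\psi+F(D_x^2\psi,D_x\psi,\psi,x,t)
=\max_{(a,\gamma)\in V\times\Gamma}\LL^{a,\gamma}\psi(t,x).
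\end{equation}
If $\psi$ and $D_x\psi$ are bounded, then under any $P\in\PP$ the processes $\psi(r,X_r)$
and $\sigma^\top(r,X_r,v_r)D_x\psi(r,X_r)$ form a pair. By the classical It\^o formula
its residual is
\begin{equation}\label{eq:res}
R^\psi=\int_t^\cdot\LL^{v_r,\gamma_r}\psi(r,X_r)\,dr .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By \eqref{eq:ulip} and Proposition \ref{prop:time}, $u$ is continuous, and clearly
$u(T,\cdot)=\Phi$. Let $\varphi$ and $(t,x)$ be as in Definition \ref{def:visc}. Put
$\kappa=1$ in the case of a maximum and $\kappa=-1$ in the case of a minimum. After
multiplying by a cutoff, we may assume that $\varphi$ has compact support.

Suppose that the required inequality fails. By \eqref{eq:max}, we then have
$\kappa\LL^{a,\gamma}\varphi(t,x)<0$ for all $(a,\gamma)\in S$, where $S=V\times\Gamma$ if
$\kappa=1$, and $S$ is a suitable singleton $\{(a_*,\gamma_*)\}$ if $\kappa=-1$. As $S$ is
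compact, there are $\varepsilon>0$ and $\rho\in(0,T-t)$ such that, for all
$(a,\gamma)\in S$,
\[
\kappa(u-\varphi)\le0\quad\text{and}\quad\kappa\LL^{a,\gamma}\varphi\le-2\varepsilon
\quad\text{on }[t,t+\rho]\times\{y:|y-x|\le\rho\}.
\]
For $\delta\in(0,\rho)$ put $s=t+\delta$ and
\[
\psi(r,y)=\varphi(r,y)-\kappa\varepsilon(s-r).
\]
If $\delta$ is small, then
$|\LL^{a,\gamma}\psi-\LL^{a,\gamma}\varphi|\le\varepsilon+C\varepsilon\delta\le2\varepsilon$
on $[t,s]\times\R^n$. It follows that, for a constant $N$ independent of $\delta$,
\begin{equation}\label{eq:cubic}
\kappa(u-\psi)(s,y)\le N|y-x|^3,\qquad\kappa\LL^{a,\gamma}\psi(r,y)\le N|y-x|^3
\end{equation}
for all $r\in[t,s]$, $y\in\R^n$ and $(a,\gamma)\in S$. Indeed, both left sides are
nonpositive when $|y-x|\le\rho$, and they grow at most linearly in $y$, uniformly in the
other variables.

For $v\in\U_t^0$, let $X=X^{t,x;v}$ and let $(Y^v,Z^v,K^v)$ solve \eqref{eq:Y} with
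$\eta=u(s,X_s)$. We choose $v$ and $P$ as follows.
\begin{itemize}
\item If $\kappa=1$, let $v\in\U_t^0$ be arbitrary, and by \eqref{eq:K} take $P$ under
which $K^v$ vanishes.
\item If $\kappa=-1$, take $v\equiv a_*$ and $P=P_{\gamma_*}$.
\end{itemize}
In both cases, $P$-a.s., the process $\kappa K^v$ is nondecreasing and
$(v_r,\gamma_r)\in S$ for almost every $r$. By \eqref{eq:res} and \eqref{eq:cubic},
\[
\kappa(K^v-R^\psi)+\int_t^\cdot N|X_r-x|^3dr
\]
is nondecreasing. Apply Lemma \ref{lem:comp} to $(Y^v,Z^v)$ and the pair defined by
$\psi$, in this order if $\kappa=1$ and in the reverse order if $\kappa=-1$. With
\eqref{eq:cubic} we obtain
\[
\big((\kappa(Y_t^v-\psi(t,x)))^+\big)^2
\le CN^2E_P\Big[|X_s-x|^6+\int_t^s|X_r-x|^6dr\Big].
\]
Since $\psi(t,x)=u(t,x)-\kappa\varepsilon\delta$, \eqref{eq:mom} now gives
\[
\kappa\big(Y_t^v-u(t,x)\big)+\varepsilon\delta\le N'\delta^{3/2},
\]
with $N'$ independent of $\delta$ and $v$. By Theorem \ref{thm:dpp}, the first term has
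supremum $0$ over $v\in\U_t^0$ when $\kappa=1$, and is nonnegative when $\kappa=-1$. In
either case $\varepsilon\le N'\sqrt\delta$ for all small $\delta>0$, a contradiction.
\end{proof}

\end{document}
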